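\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\val}{val}

\title{Network Monitoring with Ranked Criticality Levels:\\ Sharp Thresholds for the Number of Risk Assessments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the network monitoring game of Milo\v{s}evi\'c, Dahan, Amin, and Sandberg when the operator knows only how the $m$ components are ranked by criticality. She can learn the criticality of a component, a number in $[0,1]$, by assessing it. We ask how many adaptive assessments she needs, in the worst case over networks and with unrestricted computation, to keep her loss within a fixed $\epsilon$ of the value of the game. The ranking alone gives $\epsilon=1/e$, and this is optimal. For every $\epsilon>1/8$, a number of assessments that depends only on $\epsilon$ suffices. For every $\epsilon<1/8$, at least $\log_2m-O(1)$ are needed. This is the first of infinitely many sharp thresholds $\theta_j=\frac1{4j}(1-\frac1{2j})^{2j-1}$. Above $\theta_j$, $\gamma\log_2m+O(1)$ assessments suffice for some $\gamma<j$. Below $\theta_j$, $j\log_2m-O(1)$ are necessary, even with one sensor. In particular, the optimal coefficient of $\log_2m$ is $1/(4e\epsilon)+O(1)$.
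\end{abstract}

\section{Introduction}

An operator who cannot monitor a whole infrastructure network has to decide which components deserve her sensors. Milo\v{s}evi\'c, Dahan, Amin, and Sandberg~\cite{source} model this decision as a zero-sum game in which an undetected attack costs the operator the criticality of the attacked component. The criticality levels are supplied by an earlier risk assessment, and the game takes all of them as input.

Obtaining this input can be costly. It may be clear that one pipe matters more than another, while putting a number on either loss requires a separate study. We therefore ask: \emph{if the components have been ranked, how many of them must be assessed before the network can be monitored almost optimally?} We measure a monitoring strategy by its regret, which is its worst-case loss minus the value of the game with the true criticality levels.

The game of~\cite{source} builds on the homogeneous model of~\cite{dahan}, and later work treats heterogeneous security levels~\cite{journal} and imperfect detection~\cite{bahamondes}. These papers assume known payoffs. For Stackelberg security games, Kiekintveld et al.~\cite{interval} compute robust strategies under interval uncertainty. Nguyen et al.~\cite{nguyen}, whose motivation is closest to ours, compute minimax regret strategies and evaluate payoff elicitation rules experimentally. We are not aware of tight bounds on the number of elicited values in these models.

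Our information model, a ranking together with a few value queries, is due to Amanatidis et al.~\cite{peeking}. They and later authors~\cite{tradeoffs} study the multiplicative loss of welfare in voting and matching. Their main tool is to locate each of several value levels by binary search. In the monitoring game, this tool gives regret $\epsilon$ with about $\epsilon^{-1}\log_2m$ assessments, where $m$ is the number of components. It is the best bound that we know how to extract from earlier work.

We make three contributions. Firstly, we treat two special cases. With no assessments, the optimal worst-case regret is $1/e$ (Proposition~\ref{prop:none}). With disjoint monitoring sets, any positive regret can be reached with a number of assessments that is independent of the network (Proposition~\ref{prop:disjoint}).

Secondly, we give an assessment procedure for arbitrary monitoring sets (Theorem~\ref{thm:upper}). Its performance is governed by the numbers
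\begin{equation}\label{eq:theta}
\theta_j=\frac1{4j}\Big(1-\frac1{2j}\Big)^{2j-1},\qquad j=1,2,\ldots,
\end{equation}
which begin with $1/8$, $27/512$, and $3125/93312$. Regret $1/8+\delta$ takes at most $6\lceil2/\delta\rceil$ assessments, for every network and every number of sensors. A fixed regret above $\theta_j$ takes at most $\gamma\log_2m+O(1)$ assessments, for some $\gamma<j$. The procedure uses the monitoring sets to decide which parts of the ranking need a closer look, and it covers the remaining uncertainty by randomization.

Thirdly, we prove that each of these thresholds is sharp. Regret below $\theta_j$ requires $j\log_2m-O(1)$ assessments on some networks (Theorem~\ref{thm:lower}). It follows that, as $\epsilon\to0$, the coefficient of $\log_2m$ given by binary search can be improved by a factor of $4e\approx10.9$ and no more (Corollary~\ref{cor:small}).

Section~\ref{sec:game} defines the problem, and Section~\ref{sec:special} contains the special cases. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:conclusion} lists what remains open.

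\section{Game Description}\label{sec:game}

We use the network model of~\cite{source}. There is a set of components $\mathcal E=[m]:=\{1,\ldots,m\}$ and a finite set of nodes $\mathcal V$. A sensor at node $v$ monitors a nonempty set $E_v\subseteq\mathcal E$, and these sets cover $\mathcal E$. The operator (P1) places sensors at no more than $b\ge1$ nodes, while the attacker (P2) chooses one component $c$. P1 loses the criticality $w_c$ if $c$ is unmonitored, and nothing otherwise.

A monitoring strategy $\sigma$ is a probability distribution over sensor placements. Let $u_\sigma(c)$ be the probability that it leaves $c$ unmonitored. The worst-case loss of $\sigma$ and the value of the game are
\[
L(\sigma,w)=\max_{c\in\mathcal E}w_cu_\sigma(c),\qquad \val(w)=\min_\sigma L(\sigma,w).
\]
Both are nondecreasing, positively homogeneous, and $1$-Lipschitz in $w$ for the maximum norm. The \emph{regret} of $\sigma$ is $L(\sigma,w)-\val(w)$. A strategy with regret at most $\epsilon$, paired with an equilibrium strategy of P2, is an $\epsilon$-Nash equilibrium in the sense of~\cite{source}.

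We assume that P1 knows the monitoring sets, the budget $b$, and a correct ranking of the components. That is, she knows that $w$ belongs to
\[
\mathcal W=\{w\in\mathbb R^m\mid 1\ge w_1\ge\cdots\ge w_m\ge0\}.
\]
An \emph{assessment} of $c$ reveals $w_c$. A \emph{procedure} makes assessments adaptively and then outputs a monitoring strategy. Let $Q(\epsilon,m)$ be the least number such that, for every network with at most $m$ components and every budget, some deterministic procedure uses at most that many assessments and has regret at most $\epsilon$ for all $w\in\mathcal W$. Only assessments are counted, so P1 may solve the game for as many hypothetical vectors $w$ as she wishes.

Throughout, $\log$ is the binary logarithm, $e$ is Euler's number, and $x_+=\max\{x,0\}$.

\section{Two Special Cases}\label{sec:special}

\subsection{No Assessments}

Let $\mathbf 1_{\le c}\in\mathcal W$ be the indicator vector of $[c]$. The quantity $d_c=1-\val(\mathbf 1_{\le c})$ is the largest monitoring probability that P1 can give to all of the first $c$ components. It is nonincreasing in $c$, and it does not depend on $w$.

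\begin{proposition}\label{prop:none}
For every network and budget, there is a strategy with regret at most $1/e$ for all $w\in\mathcal W$. No smaller constant has this property, even if the monitoring sets are disjoint.
\end{proposition}

\begin{proof}
For $t\in[1/e,1]$, the set $\{c\mid d_c\ge t\}$ is an initial segment of the ranking. Hence, some strategy $\sigma^t$ monitors each of its members with probability at least $t$. We use one optimal strategy per initial segment. Let $\sigma$ draw $t$ with density $1/t$ on $[1/e,1]$ and then play $\sigma^t$. A component with $d_c\ge1/e$ is monitored with probability at least
\[
\int_{1/e}^{d_c}t\,\frac{dt}{t}=d_c-\frac1e .
\]
Thus, $u_\sigma(c)\le1-d_c+1/e$ for every $c$. Since $w\ge w_c\mathbf 1_{\le c}$, we also have $\val(w)\ge w_c(1-d_c)$. Therefore, $w_cu_\sigma(c)\le\val(w)+1/e$.

For the converse, let $m=\lfloor eb\rfloor$, and let the monitoring sets be the $m$ singletons. Then $d_c=\min\{1,b/c\}$. A strategy with regret at most $\epsilon$ for $\mathbf 1_{\le c}$ monitors $c$ with probability at least $d_c-\epsilon$. The monitoring probabilities sum to at most $b$, so
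$\epsilon\ge\frac bm\sum_{c=b+1}^m\frac1c$. This bound tends to $1/e$ as $b\to\infty$.
\end{proof}

The density $1/t$ is the one used by Bergemann and Schlag~\cite{pricing} for minimax regret pricing. Here it mixes equilibrium strategies of homogeneous games, one for each initial segment. By continuity, the proposition also holds if criticality levels must be positive.

\subsection{Disjoint Monitoring Sets}

For disjoint monitoring sets and known $w$, the game is solved in~\cite[Theorem~1]{source}. That solution can be approximated from a few assessments.

\begin{proposition}\label{prop:disjoint}
If the monitoring sets are mutually disjoint and $\epsilon>0$, then $\lceil\epsilon^{-2}\rceil+1$ assessments, chosen in advance, suffice for regret at most $\epsilon$.
\end{proposition}

\begin{proof}
Number the nodes so that their first components satisfy $c_1<\cdots<c_n$. For $z\ge0$, let $x_i(z)$ be the least $x\ge0$ with $w_{c_i}(1-x)\le z$, and put $x_i(z)=0$ for $i>n$. This quantity is continuous in $z$ and nonincreasing in $i$.

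Let $h=\lceil\epsilon b\rceil$ and $p=\lceil\epsilon^{-2}\rceil$. P1 assesses those of $c_1,c_{1+h},\ldots,c_{1+ph}$ that exist, and finds the least $z\ge0$ with
\[
x_1(z)+h\sum_{t=1}^px_{1+th}(z)\le b .
\]
The left side is at most $\sum_ix_i(z)$, which is at most $b$ at $z=\val(w)$. Hence, $z\le\val(w)$.

For $0\le t<p$, assign the probability $x_{1+th}(z)/(1+\epsilon)$ to each of the nodes $1+th,\ldots,(t+1)h$, and assign zero to later nodes. These numbers lie in $[0,1]$ and sum to at most $(b+h-1)/(1+\epsilon)\le b$, so they are the marginals of a strategy. Since $x_{1+ph}(z)\le b/(ph)\le\epsilon$, every node $i$ receives at least $x_i(z)-\epsilon$. The loss is thus at most $z+\epsilon$.
\end{proof}

Consequently, any growth of $Q(\epsilon,m)$ with $m$ is caused by overlaps between monitoring sets.

\section{Assessment Procedures for General Networks}\label{sec:upper}

We first solve an abstract search problem, and then use it to choose the components to assess.

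\subsection{Preliminaries}

A \emph{box} is a product $B=B_1\times\cdots\times B_k$ of nonempty finite integer intervals. A \emph{comparison} asks whether $a_i\ge x$, where $a$ is an unknown point and $x$ is an integer. A \emph{complex} is a nonempty family of subsets of $[k]$ that is closed under taking subsets.

The first lemma is a counting bound in the spirit of the Sauer--Shelah lemma. Its proof deletes the last point of every line, a standard step for forbidden patterns in matrices (see, e.g.,~\cite{furedi}).

\begin{lemma}\label{lem:count}
Let $K$ be a complex and $S\subseteq[t_1]\times\cdots\times[t_k]$. Suppose that $\{i\mid s_i<s'_i\}\in K$ for all $s,s'\in S$. Then $|S|\le k!\,M$, where $M=\max_{I\in K}\prod_{i\in I}t_i$.
\end{lemma}

\begin{proof}
Let $S_I$ be the projection of $S$ on the coordinates in $I$. We show $|S_I|\le|I|!\,M$ by induction on $|I|$. This is clear if $I\in K$, and in particular if $I=\emptyset$.

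Let $I=\{i_1,\ldots,i_r\}\notin K$ and $T_0=S_I$. Obtain $T_p$ from $T_{p-1}$ by deleting the last point on each line parallel to axis $i_p$. This deletes at most $|S_{I\setminus\{i_p\}}|$ points. From any point of $T_p$, we can reach a point of $T_{p-1}$ by strictly increasing coordinate $i_p$ alone. If $T_r$ were nonempty, we would thus find two points of $S_I$, one strictly larger than the other in every coordinate. That would imply $I\in K$. Hence, $T_r=\emptyset$ and $|S_I|\le\sum_{i\in I}|S_{I\setminus\{i\}}|\le r!\,M$.
\end{proof}

We also use a theorem of Gilbert and Moore~\cite{gilbert}: given positive probabilities on finitely many integers, there is a comparison tree that identifies an integer of probability $p$ among them within $\log(1/p)+2$ comparisons.

\begin{lemma}\label{lem:locate}
Let $S\subset\mathbb Z^k$ be finite and nonempty. With at most $\log|S|+4k$ comparisons, one can decide whether an unknown point lies in $S$, and identify it if it does.
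\end{lemma}

\begin{proof}
Proceed as if the point lies in $S$, and find its coordinates one at a time. For each coordinate, use the Gilbert--Moore tree in which a value is weighted by the fraction of remaining candidates that have it. The logarithms telescope, so one candidate is left after at most $\log|S|+2k$ comparisons. Another $2k$ comparisons check this candidate.
\end{proof}

The thresholds come from the following optimization. For $\epsilon>0$ and $z\in(0,1]$, let $f_z(0)=0$ and
\[
f_z(s)=\Big(1-\frac{\epsilon}{z(e^s-1)}\Big)_+\quad\text{for }s>0 .
\]
Further, let $\beta_1=1$, $\beta_n=\frac1n(1-\frac1n)^{n-1}$ for $n\ge2$, and
\[
\Lambda(\epsilon)=\max_{n\ge1}\,n\,(1-\epsilon/\beta_n)_+ .
\]
Only finitely many terms of this maximum are positive. Note that $\theta_j=\beta_{2j}/2$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:numeric}
Let $s_1,\ldots,s_k\ge0$ sum to at most $\ln(1/z)$.
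\begin{enumerate}
\item[(i)] We have $\sum_if_z(s_i)\le\Lambda(\epsilon)$. If $\epsilon=1/8$, at most three terms of the sum are positive.
\item[(ii)] For each $j\ge1$, we have $\Lambda(\theta_j)=j$, and $\Lambda(\epsilon)<j$ whenever $\epsilon>\theta_j$.
\end{enumerate}
\end{lemma}

\subsection{Searching for a Dominating Lottery}

Let a box $B$ and a set $A\subseteq B$ be known, and let $a\in B$ be unknown. The points of $B$ that agree with the comparisons made so far form the \emph{current box}. Given $\lambda\in[0,1]^k$, a search may end in either of two ways:
\begin{itemize}
\item \emph{Rejection}: the current box contains no point of $A$.
\item \emph{Acceptance}: the search outputs the distribution of a random point $X\in A$ with $\Pr[X_i\ge q_i]\ge\lambda_i$ for all $i$, where $q$ is the upper corner of the current box.
\end{itemize}
Finding $a$ exactly would cost about $\sum_i\log|B_i|$ comparisons. The key fact is that coordinate $i$ need only be charged a fraction $\lambda_i$ of its cost, whatever the set $A$ is.

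\begin{lemma}\label{lem:search}
Let $\lambda\in[0,1]^k$.
\begin{enumerate}
\item[(i)] If $\sum_i\lambda_i\le1$, there is a search that makes at most one comparison for each $i$ with $\lambda_i>0$, and no others.
\item[(ii)] There is a constant $C(\lambda)$ with the following property. For all $B$ and $A$, there is a search that, at every moment, has made at most
\[
C(\lambda)+\sum_i\lambda_i\log\frac{|B_i|}{|D_i|}
\]
comparisons, where $D$ is the current box.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Reject if $A=\emptyset$. Otherwise, for each $i$ with $\lambda_i>0$, choose $X^i\in A$ with the largest $i$th coordinate, and ask whether $a_i\ge X^i_i+1$. A positive answer allows us to reject. If all answers are negative, then $q_i\le X^i_i$ for these $i$. We accept by giving probability $\lambda_i$ to $X^i$, and the remaining probability to any point of $A$.

(ii) We use induction on $k$, the case $k=0$ being trivial. Assume $A\ne\emptyset$. For a box $D\subseteq B$ with upper corner $q$, define the complex
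\[
K(D)=\{I\mid\text{some }X\in A\text{ has }X_i\ge q_i\text{ for all }i\in I\}.
\]
It can only grow when $D$ shrinks. Let $P(K)$ be the convex hull of the indicator vectors of the sets in $K$. If $\lambda\in P(K(D))$, we can accept.

For each complex $K$ with $\lambda\notin P(K)$, fix a nonnegative integer vector $y=y^K$ such that
\begin{equation}\label{eq:separate}
\max_{I\in K}\sum_{i\in I}y_i+\log k!+5k\le\sum_i\lambda_iy_i .
\end{equation}
To obtain it, take a rational vector that strictly separates $\lambda$ from $P(K)$. Replacing its negative entries by zero does not decrease $\sum_i\lambda_iy_i$. It also leaves the maximum unchanged, because $K$ is closed under subsets. Scaling then gives~\eqref{eq:separate}. There are finitely many complexes, so all entries of these vectors are bounded by an integer $Y=Y(\lambda)$.

The search works in rounds. Let $D$ be the current box and $K=K(D)$. If $D\cap A=\emptyset$ or $\lambda\in P(K)$, we stop. If $|D_i|<2^Y$ for some $i$, we find $a_i$ with at most $Y$ comparisons. We then finish by applying the induction hypothesis to the other coordinates and the set $\{X\in A\cap D\mid X_i=a_i\}$.

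Otherwise, let $y=y^K$. Cut each $D_i$ into $2^{y_i}$ nonempty consecutive intervals of size at most $2|D_i|/2^{y_i}$. This divides $D$ into cells, indexed in increasing order by $\prod_i[2^{y_i}]$. Call a cell $D'$ \emph{stalled} if it meets $A$ and $K(D')=K$. Let $S$ be the set of indices of stalled cells.

Consider $s,s'\in S$. A point of $A$ in cell $s'$ exceeds the upper corner of cell $s$ in every coordinate with $s_i<s'_i$. Since cell $s$ has complex $K$, the set of these coordinates belongs to $K$. Thus, Lemma~\ref{lem:count} applies to $S$. A comparison on the cell index is a comparison on $a$. By Lemma~\ref{lem:locate} and~\eqref{eq:separate}, at most $\sum_i\lambda_iy_i-k$ comparisons therefore lead to one of two outcomes.

In the first outcome, we identify a stalled cell that contains $a$. It becomes the current box, and $\sum_i\lambda_i\log|D_i|$ drops by at least $\sum_i\lambda_i(y_i-1)\ge\sum_i\lambda_iy_i-k$. This pays for the round.

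In the second outcome, we learn that the cell of $a$ is not stalled. We find this cell with at most $kY$ further comparisons. Either it misses $A$ and we reject, or its complex is strictly larger than $K$. There are thus at most $2^k$ rounds of this kind.

Every round shrinks the box, so the search ends. No round makes more than $2kY$ comparisons. Hence, the rounds of the second kind and the round in progress together cost at most $(2^k+1)2kY$. Adding $Y$ and the largest constant from the induction hypothesis gives $C(\lambda)$.
\end{proof}

\subsection{The Assessment Procedure}

\begin{theorem}\label{thm:upper}
The following bounds hold for all $m$.
\begin{enumerate}
\item[(i)] For every $\delta>0$, $Q(1/8+\delta,m)\le6\lceil2/\delta\rceil$.
\item[(ii)] For every $j\ge1$ and $\epsilon'>\theta_j$, there are constants $\gamma<j$ and $C$, independent of $m$, with $Q(\epsilon',m)\le\gamma\log m+C$.
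\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\epsilon>0$ and $\eta>0$ with $1/\eta$ an integer. We describe a procedure with regret at most $\epsilon+2\eta$, and choose the two parameters at the end. Let $\hat w$ be $w$ rounded up to multiples of $\eta$. The procedure uses only rounded answers.

\emph{Step 1: What P1 knows.}
Add two dummy components $0$ and $m+1$, regarded as already assessed, with values $1$ and $0$. Let $1=h_0>\cdots>h_k=0$ be the distinct values seen so far, which we call levels. Let $l_i$ be the last assessed component with value $h_{i-1}$, and $r_i$ the first one with value $h_i$. The components $c$ with $l_i<c<r_i$ form \emph{window} $i$. Outside the windows, $\hat w$ is known by monotonicity.

Let $B$ be the box with $B_i=\{l_i,\ldots,r_i-1\}$. For $x\in B$, let $w^x\in\mathcal W$ agree with $\hat w$ outside the windows. In window $i$, let $w^x_c=h_{i-1}$ if $c\le x_i$, and $w^x_c=h_i$ otherwise. The vector $\hat w$ need not have this form, since it may have unseen levels. However, $\hat w\ge w^l$ for the lower corner $l$ of $B$.

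For $z\in(0,1]$, define
\[
s_i(z)=\ln\frac{\max\{h_{i-1},z\}}{\max\{h_i,z\}},\qquad
\alpha_i(z)=z\big(e^{s_i(z)}-1\big).
\]
The numbers $s_i(z)$ sum to $\ln(1/z)$.

\emph{Step 2: Phases.}
P1 keeps two multiples $z^-,z^+$ of $\eta$ and a strategy $\sigma$ such that
\begin{equation}\label{eq:invariant}
\val(\hat w)\ge z^--\eta,\qquad L(\sigma,\hat w)\le z^++\eta+\epsilon .
\end{equation}
Initially, $z^-=\eta$, $z^+=1$, and $\sigma$ is arbitrary. While $z^-\le z^+$, she runs a phase. With the windows and the box $B$ at the start of the phase, she sets $\Delta=z^+-z^-$ and
\begin{align*}
A&=\{x\in B\mid\val(w^x)\le z^-\},\\
\lambda_i&=\Big(1-\frac{\epsilon+\Delta}{\alpha_i(z^-)}\Big)_+ ,
\end{align*}
where $\lambda_i=0$ if $\alpha_i(z^-)=0$. She then runs a search from Lemma~\ref{lem:search}.

If the answer to a comparison $a_i\ge c$ is not already determined by the current box, she assesses $c$. She reads the value $h_{i-1}$ as yes and $h_i$ as no. As long as only these values occur, the answers agree with some point of $B$, and the current box of the search is the box of Step~1 for her updated knowledge. Any other value is a new level, in which case she abandons the phase and starts another.

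Suppose that the search rejects. The lower corner $l$ of the current box is not in $A$, so $\val(\hat w)\ge\val(w^l)>z^-$. P1 increases $z^-$ by $\eta$, which preserves~\eqref{eq:invariant}.

Suppose that the search accepts with a random point $X$, and let $q$ be the upper corner of the current box. P1 replaces $\sigma$ by the strategy that draws $X$ and then plays an equilibrium strategy for $w^X$. Write $z=z^-$. Given $X$, a component $c$ is unmonitored with probability at most $z/\max\{w^X_c,z\}$.

If $c$ is outside the windows, or if it is in window $i$ and $c>q_i$, then $\hat w_c\le w^X_c$ for every $X$. The loss at $c$ is then at most $z$. Otherwise, $c$ is in window $i$ and $c\le q_i$. Then $\hat w_c\le h_{i-1}$, while $w^X_c$ equals $h_{i-1}$ with probability at least $\lambda_i$ and equals $h_i$ otherwise. Hence,
\begin{align*}
\hat w_cu_\sigma(c)&\le\lambda_iz+(1-\lambda_i)ze^{s_i(z)}\\
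&=z+(1-\lambda_i)\alpha_i(z)\le z^++\epsilon .
\end{align*}
P1 decreases $z^+$ by $\eta$, which preserves~\eqref{eq:invariant}.

Exactly $1/\eta$ phases are completed, and fewer than $1/\eta$ are abandoned. At the end, $z^-=z^++\eta$, so~\eqref{eq:invariant} gives
\[
L(\sigma,w)\le\val(\hat w)+\eta+\epsilon\le\val(w)+2\eta+\epsilon .
\]

\emph{Step 3: A bound on $\lambda$.}
We claim that, in every phase,
\begin{equation}\label{eq:lambda}
\lambda_i\le f_z(s_i(z))\quad\text{for all }z\in[z^-,z^+].
\end{equation}
The function $z+\alpha_i(z)$ equals $zh_{i-1}/h_i$ for $z\le h_i$, equals $h_{i-1}$ for $h_i\le z\le h_{i-1}$, and equals $z$ afterwards. It is therefore nondecreasing, and $\alpha_i(z)\ge\alpha_i(z^-)-\Delta$. If $\lambda_i>0$, then $\alpha_i(z^-)>\epsilon+\Delta$, and so
\[
\frac{\epsilon+\Delta}{\alpha_i(z^-)}\ge\frac{\epsilon}{\alpha_i(z^-)-\Delta}\ge\frac{\epsilon}{\alpha_i(z)} .
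\]
This proves~\eqref{eq:lambda}.

\emph{Step 4: Proof of (i).}
Take $\epsilon=1/8$ and $\eta=1/\lceil2/\delta\rceil$. By~\eqref{eq:lambda} and Lemma~\ref{lem:numeric}, every phase has $\sum_i\lambda_i\le1$, with at most three positive terms. With the search of Lemma~\ref{lem:search}(i), each of the at most $2/\eta$ phases uses at most three assessments.

\emph{Step 5: Proof of (ii).}
Take $\epsilon\in(\theta_j,\epsilon')$ and $\eta\le(\epsilon'-\epsilon)/2$, and use the search of Lemma~\ref{lem:search}(ii). Only finitely many vectors $\lambda$ can arise for these parameters. Let $C_0$ be the largest of their constants $C(\lambda)$.

Fix a run of the procedure. In its last phase, $z^-$ and $z^+$ have a common value $z^*$. This value lies in $[z^-,z^+]$ in every phase. For $0\le s\le\ln(1/z^*)$, let $g(s)$ be the supremum of $\sum_pf_{z^*}(t_p)$ over all finite decompositions $s=\sum_pt_p$ with $t_p\ge0$. Then $g$ is superadditive and $f_{z^*}\le g\le\Lambda(\epsilon)$. Consider the potential
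\[
\Phi=\sum_ig\big(s_i(z^*)\big)\log|B_i|,
\]
evaluated for P1's knowledge at each moment. It is nonnegative, and initially it is at most $\Lambda(\epsilon)\log(m+1)$.

By~\eqref{eq:lambda}, $\lambda_i\le g(s_i(z^*))$ in every phase. Lemma~\ref{lem:search}(ii) thus shows that, until a new level appears, the number of assessments in a phase is at most $C_0$ plus the decrease of $\Phi$. A new level costs one more assessment. It splits some $B_i$ into two intervals, and splits $s_i(z^*)$ into two summands. Since $g$ is superadditive, this does not increase $\Phi$. Summing over the phases, the number of assessments is at most
\[
\Lambda(\epsilon)\log(m+1)+2(C_0+1)/\eta .
\]
Finally, $\gamma=\Lambda(\epsilon)$ is less than $j$ by Lemma~\ref{lem:numeric}(ii).
\end{proof}

The quantity $\alpha_i(z)$ explains why P1 can leave so much unknown. If she plans for a loss of $z$ but mistakes a component of level $h_{i-1}$ for one of level $h_i$, it costs her at most $\alpha_i(z)$ more. She therefore has to guard against this mistake only with probability $(1-\epsilon/\alpha_i(z))_+$. For $\epsilon\ge1/8$, these probabilities sum to at most one, so she can guard one window at a time. Below $1/8$, she may have to guard two windows at once. We show next that this can force a full binary search.

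\section{Sharpness of the Thresholds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $j\ge1$ and $0<\epsilon<\theta_j$, there is a constant $C$ such that $Q(\epsilon,m)\ge j\log m-C$ for all $m$. The bound holds already for $b=1$ and positive criticality levels. It also holds for the worst-case number of assessments of randomized procedures with expected regret at most $\epsilon$.
\end{theorem}

\begin{proof}
Let $n=2j$, $r=1-1/n$, $z=r^n$, and $T=n^n$. By enlarging $C$, we may assume that $N=\lfloor m/(nT)\rfloor\ge1$. The ranking consists of $n$ consecutive groups. Each group has $N$ consecutive blocks, and each block has $T$ components.

For $t\in[N]^j$, define $a(t)\in[N]^n$ by
\[
a_{2p-1}(t)=t_p,\qquad a_{2p}(t)=N+1-t_p,\qquad p\in[j].
\]
Let $w^t$ give criticality $r^{i-1}$ to the first $a_i(t)$ blocks of group $i$, and $r^i$ to its other blocks. Then $w^t\in\mathcal W$.

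There is a node $(t,\tau)$ for each $t\in[N]^j$ and $\tau\in[T]$. In a block that has criticality $r^p$ under $w^t$, this node monitors all positions except $\tau+1,\ldots,\tau+Tr^{n-p}$, taken modulo $T$. Here $Tr^{n-p}=n^p(n-1)^{n-p}$ is an integer. Every node monitors part of the first block, and every component of group $i$ is monitored from some node with $a_i(t)=N$.

If P1 places one sensor at $(t,\tau)$ with $\tau$ uniform, her loss under $w^t$ is $z$ at every component. Thus, $\val(w^t)\le z$.

Now consider any strategy $\sigma$. We may assume that it always places its sensor, at a random node $(t',\tau')$. Under $w^t$, let P2 attack a uniformly random component of block $a_i(t)$ in group $i$. The expected loss is $z$ if $a_i(t')\ge a_i(t)$, and $z/r$ otherwise. Since $z/r-z=\beta_n=2\theta_j$, we obtain
\[
L(\sigma,w^t)-\val(w^t)\ge2\theta_j\Pr[a_i(t')<a_i(t)] .
\]
If the regret is less than $\theta_j$, it follows that
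\[
\Pr[t'_p<t_p]<\tfrac12\quad\text{and}\quad\Pr[t'_p>t_p]<\tfrac12
\]
for all $p\in[j]$. These inequalities make $t_p$ the unique median of $t'_p$. Hence, each strategy has regret below $\theta_j$ for at most one of the $N^j$ vectors $w^t$.

On this family, an assessment has at most two possible answers. A deterministic procedure with at most $d$ assessments therefore has at most $2^d$ outputs, and it needs $d\ge j\log N$.

For a randomized procedure, Markov's inequality shows that the regret is below $\theta_j$ with probability at least $1-\epsilon/\theta_j$, for each $t$. Some fixed outcome of its random choices then succeeds on at least this fraction of the vectors $w^t$. Thus, $2^d\ge(1-\epsilon/\theta_j)N^j$.
\end{proof}

The two theorems determine the cost of small regret up to a bounded additive error in the coefficient of $\log m$.

\begin{corollary}\label{cor:small}
Let $\epsilon>0$ and $\kappa=1/(4e\epsilon)$. There is a constant $C$, depending only on $\epsilon$, such that
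\[
\lfloor\kappa\rfloor\log m-C\le Q(\epsilon,m)\le\lceil\kappa+\tfrac12\rceil\log m+C .
\]
\end{corollary}

\begin{proof}
Using $(1-\frac1n)^n<\frac1e<(1-\frac1n)^{n-1}$ with $n=2j$ in~\eqref{eq:theta}, we get
\[
\frac1{4ej}<\theta_j<\frac1{4e(j-1/2)} .
\]
Apply Theorem~\ref{thm:upper} with $j=\lceil\kappa+\frac12\rceil$, and Theorem~\ref{thm:lower} with $j=\lfloor\kappa\rfloor$ if this number is positive.
\end{proof}

The same thresholds govern how many strategies P1 must prepare if she will learn $w$ in full only later. Such a list is an additive analogue of the solution portfolios of Gupta, Moondra, and Singh~\cite{portfolio}.

\begin{corollary}\label{cor:list}
Fix $j\ge1$ and $\epsilon>0$. If $\epsilon>\theta_j$, there is $\gamma'<j$ such that, for every network and budget, some list of $O(m^{\gamma'})$ strategies contains one with regret at most $\epsilon$ for each $w\in\mathcal W$. If $\epsilon<\theta_j$, some networks require lists of size $\Omega(m^j)$.
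\end{corollary}

\begin{proof}
The procedure of Theorem~\ref{thm:upper}(ii) receives at most $d=\gamma\log m+C$ rounded answers. Fewer than $1/\eta$ of them are new levels, and each of the others is a yes or a no. It thus has at most $2^d(1+d/\eta)^{1/\eta}$ possible outputs, which is $O(m^{\gamma'})$ for any $\gamma'\in(\gamma,j)$. In the networks of Theorem~\ref{thm:lower}, the $N^j$ vectors $w^t$ need distinct strategies.
\end{proof}

In particular, the thresholds would not move if P1 could ask arbitrary yes-or-no questions about the whole vector $w$ in place of assessments.

\section{Conclusion}\label{sec:conclusion}

We have quantified how much risk assessment the monitoring game of~\cite{source} requires once the components are ranked. In the worst case over networks, the ranking alone gives regret $1/e$. A bounded number of assessments brings the regret arbitrarily close to $1/8$, but no lower. Passing below $\theta_j$ costs as much as $j$ binary searches over the ranking, while any fixed regret above $\theta_j$ costs strictly less for large $m$.

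Two questions remain open. Our bounds do not give the exact coefficient of $\log m$ between consecutive thresholds, nor the behavior at the thresholds themselves. In addition, our procedures solve the game exactly for many hypothetical criticality vectors, and we do not know the thresholds for an operator who is limited to polynomial time.

\section*{Appendix: Proof of Lemma~\ref{lem:numeric}}

(i) Note that $\beta_n=\max_{r\in[0,1]}r^{n-1}(1-r)$, so $\beta_n$ is nonincreasing in $n$. Suppose that exactly $n\ge1$ of the terms $f_z(s_i)$ are positive. The function $s\mapsto1-\epsilon/(z(e^s-1))$ is increasing and concave for $s>0$. With $r=z^{1/n}$, Jensen's inequality gives
\[
0<\sum_if_z(s_i)\le n\Big(1-\frac{\epsilon}{r^{n-1}(1-r)}\Big)\le n\Big(1-\frac\epsilon{\beta_n}\Big).
\]
Hence, the sum is at most $\Lambda(\epsilon)$, and $\beta_n>\epsilon$. Since $\beta_4=27/256<1/8$, we have $n\le3$ when $\epsilon=1/8$.

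(ii) The inequality $n(1-\theta_j/\beta_n)\le j$ is trivial for $n\le j$. For $n>j$, it is equivalent to $F(n)\le\theta_j$, where
\[
F(x)=\frac{(x-j)(x-1)^{x-1}}{x^{x+1}} .
\]
As $F(2j)=\theta_j$, it suffices to show that $2j$ maximizes $F$ over the integers larger than $j$. We have
\[
(\ln F)'(x)=\frac1{x-j}-\frac1x+\ln\Big(1-\frac1x\Big).
\]
For $x\ge2j$, this is negative, because $\frac1{x-j}\le\frac2x$ and $\ln(1-\frac1x)<-\frac1x$. This settles $j=1$, so let $j\ge2$. For $j<x\le2j-1$, the derivative is positive, because $\frac1{x-j}\ge\frac2{x-1}$ and $\ln(1-\frac1x)>-\frac1{x-1}$. Finally, for $n=2j$, Bernoulli's inequality gives
\begin{align*}
\frac{F(n)}{F(n-1)}&=\frac{n-1}{n}\Big(1+\frac1{n(n-2)}\Big)^{n-1}\\
&\ge\frac{n-1}{n}\Big(1+\frac{n-1}{n(n-2)}\Big)>1,
\end{align*}
where the last step uses $(n-1)^2>n(n-2)$. Thus, $\Lambda(\theta_j)=j$. Each of the finitely many positive terms in the definition of $\Lambda$ strictly decreases with $\epsilon$, so $\Lambda(\epsilon)<j$ for $\epsilon>\theta_j$. \hfill$\square$

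\begin{thebibliography}{99}

\bibitem{source}
J.~Milo\v{s}evi\'c, M.~Dahan, S.~Amin, and H.~Sandberg, ``A network monitoring game with heterogeneous component criticality levels,'' in \emph{Proc. IEEE CDC}, 2019. arXiv:1903.07261.

\bibitem{dahan}
M.~Dahan, L.~Sela, and S.~Amin, ``Network inspection for detecting strategic attacks,'' \emph{Operations Research}, 2022. arXiv:1705.00349.

\bibitem{journal}
J.~Milo\v{s}evi\'c, M.~Dahan, S.~Amin, and H.~Sandberg, ``Strategic monitoring of networked systems with heterogeneous security levels,'' arXiv:2304.04131, 2023.

\bibitem{bahamondes}
B.~Bahamondes and M.~Dahan, ``Inspection game with location-specific detection capabilities: Exact and approximate algorithms for strategic resource coordination,'' arXiv:2404.11545, 2024.

\bibitem{interval}
C.~Kiekintveld, T.~Islam, and V.~Kreinovich, ``Security games with interval uncertainty,'' in \emph{Proc. AAMAS}, 2013.

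\bibitem{nguyen}
T.~H. Nguyen, A.~Yadav, B.~An, M.~Tambe, and C.~Boutilier, ``Regret-based optimization and preference elicitation for Stackelberg security games with uncertainty,'' in \emph{Proc. AAAI}, 2014.

\bibitem{peeking}
G.~Amanatidis, G.~Birmpas, A.~Filos-Ratsikas, and A.~A. Voudouris, ``Peeking behind the ordinal curtain: Improving distortion via cardinal queries,'' in \emph{Proc. AAAI}, 2020. arXiv:1907.08165.

\bibitem{tradeoffs}
``Optimal query-distortion tradeoffs for matching and voting,'' arXiv:2612.16854, 2026.

\bibitem{pricing}
D.~Bergemann and K.~H. Schlag, ``Pricing without priors,'' \emph{Journal of the European Economic Association}, vol.~6, 2008.

\bibitem{furedi}
Z.~F\"uredi and P.~Hajnal, ``Davenport--Schinzel theory of matrices,'' \emph{Discrete Mathematics}, vol.~103, 1992.

\bibitem{gilbert}
E.~N. Gilbert and E.~F. Moore, ``Variable-length binary encodings,'' \emph{Bell System Technical Journal}, vol.~38, 1959.

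\bibitem{portfolio}
S.~Gupta, J.~Moondra, and M.~Singh, ``Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees,'' arXiv:2311.03230, 2023.

\end{thebibliography}

\end{document}
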